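\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand\X{\mathbf{X}}
\newcommand\I{\mathbf{I}}
\newcommand\e{\mathbb{E}}
\newcommand\pr{\mathbb{P}}
\newcommand\eps{\epsilon}
\newcommand\HD{\mathcal{H}_D}

\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Data-driven Pólya Trees and the price of the\\ Kullback-Leibler supermartingale property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expected Kullback-Leibler loss of a Pólya Tree posterior is a supermartingale under the sampling density. We ask what this property costs in risk. Every density estimator can be turned into a sequence of data-driven Pólya Trees that has the property, while the square root of its cumulative risk over $N$ observations grows by at most $4\sqrt{1+\log N}$. Hence the property is compatible with adaptation to every Hölder exponent and with exact nonparametric minimax constants. It is incompatible with parametric efficiency. On histograms with $D$ free parameters, the minimax cumulative risk is $(D/2+\Theta(\sqrt D))\log N$ with the property, against $(D/2)\log N$ without it.
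\end{abstract}

\section{Introduction}

Pólya Trees \citep{ferguson,lavine,mauldin} build a random density by splitting mass along a binary partition in independent Beta proportions. Their posteriors are explicit, so some of their frequentist properties can be established at every sample size.

One such property was found by \citet{css}. Let $\X_n=(X_1,\dots,X_n)$ be an i.i.d.\ sample from a density $f$, let $\Pi_n$ be the posterior and let $K$ be the Kullback-Leibler divergence. The average loss of a draw from $\Pi_n$ is
\[
K_n(f)=\int K(f,\theta)\,\Pi_n(d\theta).
\]
They show that, for smooth Pólya Tree priors and every $f$ of finite entropy,
\begin{equation}\label{eq:sm}
\e_f[K_{n+1}(f)\mid \X_n]\le K_n(f).\tag{supermartingale property}
\end{equation}
That is, whatever the truth is and whatever has been seen so far, the next observation is expected to help. This says much more than that the risk decreases with $n$. For instance, a risk bound at sample size $n$ stays valid when sampling continues past $n$ under an arbitrary stopping rule.

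The same paper obtains the minimax rate for $\alpha$-Hölder densities on $[0,1]$, with $\alpha\le1$ and a prior tuned to $\alpha$. The usual way to avoid tuning is to mix priors, but mixing can destroy the supermartingale property (Example \ref{ex:mixture}). Moreover, in parametric models a posterior draw has twice the risk of an efficient estimator. It is natural to ask whether these limitations belong to the posterior or to the property itself.

The supermartingale property makes sense for any sequence $\Pi_n$ of data-dependent distributions on densities. In this paper we determine how much risk such a sequence must give up in order to have it. We state the results informally here and precisely in Section \ref{sec:main}.

\medskip
\noindent\textbf{Theorem 1.} \textit{Every density estimator can be converted into a sequence of Pólya Trees that has the supermartingale property under every density. For every $f$ and $N$, the cumulative risks $Q_N(f)$ of the estimator and $S_N(f)$ of the Pólya Trees satisfy}
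\[
\sqrt{S_N(f)}\le\sqrt{Q_N(f)}+4\sqrt{1+\log N}.
\]
\textit{Furthermore, a regular bound $r_n$ on the risk of the estimator becomes $r_n+O\big(\sqrt{r_n\log(nr_n)/n}\big)$.}
\medskip

In nonparametric problems $nr_n\to\infty$, so the property is free to first order. In particular, one sequence of Pólya Trees has the supermartingale property, is strongly consistent at every density of finite entropy, and attains the minimax rate for all Hölder exponents at once. In parametric problems the additional term matters, and no method can remove it.

\medskip
\noindent\textbf{Theorem 2.} \textit{On histograms with $D+1$ cells, the minimax cumulative risk among all procedures with the supermartingale property is}
\[
\left(\frac D2+\Theta(\sqrt D)\right)\log N
\]
\textit{as $N\to\infty$, where the implied constants are universal.}
\medskip

The unconstrained coefficient is $D/2$, and that of a Pólya Tree posterior is at least $D$. Thus the property always has a price in these models, but for large $D$ the posterior pays far more than is needed.

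Both theorems rest on describing a distribution on densities by a centre $p$ and a single number $v$. Pólya Trees realize every such pair.

\medskip
\noindent\textbf{Theorem 3.} \textit{For every positive density $p$ and every $v>0$ there is a Pólya Tree such that $\e[K(f,\theta)]=K(f,p)+v$ for all densities $f$.}
\medskip

Section \ref{sec:defs} fixes the notation. Section \ref{sec:main} states the results, compares them with earlier work and explains the arguments. Section \ref{sec:conclusion} lists what remains open. Complete proofs are in the appendices.

\section{Basic definitions}\label{sec:defs}

\subsection{Pólya Trees}

We use the following notation.
\begin{itemize}
\item $\mathcal X=[0,1]^d$, with Lebesgue measure $\lambda$. All densities are taken with respect to $\lambda$.
\item $P_f(B)=\int_Bf\,d\lambda$, and $\e_f$ is the expectation under i.i.d.\ sampling from $f$.
\item $K(f,g)=\int f\log(f/g)$ and $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$. The same symbols are used for probability vectors. Recall that $h^2\le K$.
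\item $E_l^*$ is the set of binary sequences of length $l\ge0$, and $E=\bigcup_lE_l^*$.
\item $\mathcal B=\{B_\eps:\eps\in E\}$ is a tree of sets that generates the Borel $\sigma$-algebra. Here $B_\emptyset=\mathcal X$, the sets $B_{\eps0}$ and $B_{\eps1}$ partition $B_\eps$, and $\lambda(B_\eps)=2^{-l}$ for $\eps\in E_l^*$.
\end{itemize}

Given positive numbers $\mathcal A=\{\alpha_\eps\}$, take independent $Y_{\eps0}\sim\text{Beta}(\alpha_{\eps0},\alpha_{\eps1})$ for $\eps\in E$, and put $Y_{\eps1}=1-Y_{\eps0}$. The \textbf{Pólya Tree} $PT(\mathcal B,\mathcal A)$ is the law of the random measure given by
\[
\mathcal P(B_{\eps_1\dots\eps_L})=\prod_{l=1}^LY_{\eps_1\dots\eps_l}.
\]
When $\mathcal P$ almost surely has a density $\theta$, we regard the Pólya Tree as the law of $\theta$.

\subsection{Procedures and risks}

A \textbf{procedure} is a sequence $(\Pi_n)_{n\ge0}$ of probability measures on densities, where $\Pi_n$ depends measurably on $\X_n$. It need not be a posterior. Its risk and cumulative risk are
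\[
k_n(f)=\e_f[K_n(f)],\qquad S_N(f)=\sum_{n=1}^Nk_n(f).
\]
It is a \textbf{supermartingale procedure on} $\mathcal F$ if the \ref{eq:sm} holds almost surely for every $n$ and every $f\in\mathcal F$. The value $+\infty$ is allowed. When $\mathcal F$ is not mentioned, it is the set of all densities.

An \textbf{estimator} is a sequence $(q_n)_{n\ge0}$ of densities with values in $(0,\infty)$, where $q_n(x)$ is a measurable function of $(\X_n,x)$. Its risk and cumulative risk are
\[
R_n(f)=\e_f[K(f,q_n)],\qquad Q_N(f)=\sum_{n=0}^{N-1}R_n(f).
\]
Positivity is a mild restriction: mixing $q_n$ with weight $2^{-n-1}$ of the uniform density adds at most $2^{-n}$ to its risk.

\subsection{Regularity conditions}

The supermartingale property and the cumulative bound in Theorem \ref{thm:upper} require nothing of $f$. The bound at a single sample size uses an envelope for the risk of the estimator. The risk itself may be irregular.

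\begin{assumption}[Regular envelope]\label{ass:env}
For every $n\ge1$, $R_{n-1}(f)\le r_n$ and $nr_n\ge3$. Moreover, $r_n$ is nonincreasing and $n^2r_n$ is nondecreasing.
\end{assumption}

We apply the results to two families of densities. For $s,M>0$, the class $\mathcal C(s,M)$ consists of the densities whose logarithm has Hölder norm of order $s$ at most $M$. Every $s$-Hölder density that is bounded away from $0$ lies in one of these classes.

For $D\ge1$, fix a partition $A_0,\dots,A_D$ of $\mathcal X$ into cells of positive measure. The class $\HD$ consists of the positive densities that are constant on each cell. We identify $f\in\HD$ with its vector of cell masses, so that $\HD$ is an open $D$-dimensional simplex.

\section{Main results}\label{sec:main}

The first result converts an arbitrary estimator into a supermartingale procedure. The conversion has no tuning parameters. Write $\ell_N=1+\log N$.

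\begin{theorem}[Supermartingale Pólya Trees]\label{thm:upper}
For every estimator $(q_n)$ there is a supermartingale procedure $(\Pi_n)$ in which every $\Pi_n$ is a Pólya Tree and such that, for every density $f$ and every $N\ge1$,
\begin{equation}\label{eq:cumulative}
\sqrt{S_N(f)}\le\sqrt{Q_N(f)+2\ell_N+3}+\sqrt{\ell_N}\le\sqrt{Q_N(f)}+4\sqrt{\ell_N}.
\end{equation}
For every $f$ and $(r_n)$ that satisfy Assumption \ref{ass:env}, the same procedure satisfies
\begin{equation}\label{eq:pointwise}
k_n(f)\le r_n+400\sqrt{\frac{r_n\log(nr_n)}{n}}\qquad\text{for all }n\ge1.
\end{equation}
\end{theorem}

Earlier conversions of this kind address the question of \citet{viering}, which asks only that the risk be nonincreasing in $n$. \citet{pestov} found a consistent classification rule with nonincreasing risk. \citet{bousquet} showed that every classifier can be given a nonincreasing risk, at the cost of a constant fraction of the sample and an additive $O(\sqrt{\log n/n})$. \citet{mhammedi} retains fast rates for bounded losses, with monotonicity that holds with high probability or up to an additive error. For the Kullback-Leibler loss, \citet{sellke} prove that the risk of maximum likelihood decreases in Gaussian and Gamma models.

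Theorem \ref{thm:upper} gives the conditional inequality exactly, at every step and for an unbounded loss. Its additional risk is of smaller order than $r_n$ whenever $nr_n\to\infty$. Conditional improvement in every environment has been studied for learning automata under the name of absolute expediency \citep{lakshmivarahan,borgers}. For consistent nonparametric density estimation, the only earlier example that we know is the posterior in \citet{css}.

\begin{corollary}[Adaptation]\label{cor:adapt}
There is one supermartingale procedure, consisting of Pólya Trees, such that
\begin{itemize}
\item $K_n(f)\to0$ almost surely and in $L_1$ whenever $\int f\log f<\infty$, and
\item $\sup_{f\in\mathcal C(s,M)}k_n(f)=O\big(n^{-2s/(2s+d)}\big)$ for all $s>0$ and $M>0$.
\end{itemize}
\end{corollary}

This is the minimax rate \citep{yang}, with no logarithmic factor. \citet{css} reach it for $d=1$ and a known $s\le1$. Mixtures of Pólya Trees adapt to $s\le1$ in the supremum norm \citep{mismer,randrianarisoa}, but a mixture need not have the supermartingale property.

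Theorem \ref{thm:upper} also preserves leading constants, and extends them to random sample sizes.

\begin{corollary}[Constants and optional stopping]\label{cor:const}
Let $\mathcal F$ be a class of densities and $0<\gamma<1$. Suppose that $\sup_{\mathcal F}R_n(f)$ is finite for every $n$ and at most $(C+o(1))n^{-\gamma}$. Then the procedure in Theorem \ref{thm:upper} satisfies
\[
\sup_{f\in\mathcal F}\ \sup_{\tau\ge n}\ \e_f[K_\tau(f)]\le(C+o(1))n^{-\gamma},
\]
where $\tau$ ranges over finite stopping times.
\end{corollary}

The next theorem shows that Corollary \ref{cor:const} fails at $\gamma=1$, and that the term of order $\sqrt{\ell_N}$ in \eqref{eq:cumulative} is necessary.

\begin{theorem}[Price of the supermartingale property]\label{thm:price}
There is a universal constant $c>0$ such that the following holds for every $D\ge1$.
\begin{enumerate}
\item For every supermartingale procedure on $\HD$ and every Borel set $F\subseteq\HD$ of positive Lebesgue measure,
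\[
\liminf_{N\to\infty}\ \sup_{f\in F}\frac{S_N(f)}{\log N}\ge\frac D2+c\sqrt D.
\]
If the risks are finite, then also $\limsup_nnk_n(f)\ge D/2+c\sqrt D$ for almost every $f\in\HD$.
\item There is a supermartingale procedure, consisting of Pólya Trees, such that
\[
\limsup_{N\to\infty}\ \sup_{f\in\HD}\frac{S_N(f)}{\log N}\le\frac D2+\sqrt{2D+8}+3.
\]
\end{enumerate}
\end{theorem}

Without the constraint the optimal coefficient is $D/2$ \citep{kt,rissanen}. The first part of Theorem \ref{thm:price} is a version of Rissanen's bound with a strictly larger constant. It covers all procedures, whether or not they are Bayesian or use Pólya Trees, and it assumes the property only inside the model. The procedure in the second part has the property under every density.

The construction behind Theorem \ref{thm:upper} uses the following representation.

\begin{theorem}[Representation]\label{thm:rep}
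Let $p$ be a positive density and $v>0$. Put $y_{\eps i}=P_p(B_{\eps i})/P_p(B_\eps)$ and let $\psi$ be the digamma function. The equations
\begin{equation}\label{eq:alpha}
\psi(\alpha_{\eps i})-\psi(\alpha_{\eps0}+\alpha_{\eps1})=\log y_{\eps i}-2^{-l-1}v,\qquad l\ge0,\ \eps\in E_l^*,\ i\in\{0,1\},
\end{equation}
have a unique positive solution $\mathcal A$, which depends measurably on $(p,v)$. The Pólya Tree $\Pi[p,v]:=PT(\mathcal B,\mathcal A)$ samples densities, and for every density $f$,
\[
\int K(f,\theta)\,\Pi[p,v](d\theta)=K(f,p)+v.
\]
\end{theorem}

The next three subsections explain the ideas behind these results.

\subsection{Representation theorem}

The calculation in Theorem \ref{thm:rep} uses the decomposition of $K(f,\theta)$ over the levels of the tree, as in \citet{watson} and \citet{css}. Here it is used in reverse: the expected loss is prescribed and the hyperparameters are solved for.

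We call $p$ the \textbf{centre} and $v$ the \textbf{spread}. The spread adds the same amount to the loss under every $f$. A procedure can therefore pay for a move of its centre by lowering its spread, without knowing $f$. The idea of making a prediction deliberately worse, so that there is room to improve it later, also drives the construction of \citet{bousquet}. Their noise follows a fixed schedule, whereas the spread below responds to each observation.

\subsection{Supermartingale Pólya Trees}

We first show that the simplest spike-and-slab prior loses the supermartingale property.

\begin{example}\label{ex:mixture}
Let $\theta$ be constant on $B_0$ and on $B_1$, with mass $Y$ on $B_0$. Under the prior, $Y=1/2$ with probability $1/2$, and $Y$ is uniform otherwise. Let $f$ be the histogram with masses $(2/3,1/3)$, and suppose that $X_1\in B_0$. The posterior weight of the uniform component is then $1/2$. After $X_2$ it is $4/7$ or $2/5$, with expected value $18/35$.

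The mean of $-\frac23\log Y-\frac13\log(1-Y)$ is $5/6$ under each of Beta$(2,1)$, Beta$(3,1)$ and Beta$(2,2)$, and its value at $Y=1/2$ is $\log2$. Hence
\[
\e_f[K_2(f)\mid X_1]-K_1(f)=\frac1{70}\left(\frac56-\log2\right)>0.
\]
\end{example}

The procedure in Theorem \ref{thm:upper} is defined by a recursion. Let
\[
\delta_n=\frac1{n+1}-\frac1{n+2},\qquad p_0=q_0,\qquad u_0=0.
\]
For $n\ge0$, put
\begin{equation}\label{eq:recursion}
w_n=u_n+\delta_n,\qquad p_{n+1}=\frac{p_n+w_nq_n}{1+w_n},\qquad u_{n+1}=\frac{w_nq_n(X_{n+1})}{p_n(X_{n+1})+w_nq_n(X_{n+1})},
\end{equation}
and report
\begin{equation}\label{eq:output}
\Pi_n=\Pi[p_n,v_n],\qquad v_n=\log(1+u_n)+\frac1{n+1}.
\end{equation}

The centre moves towards $q_n$ before $X_{n+1}$ is seen. Consequently $\log(p_{n+1}/p_n)(X_{n+1})$ is an unbiased estimate of the resulting decrease in $K(f,p_n)$. Adding this estimate to the spread would make the loss a martingale. The estimate is at least $-\log(1+w_n)$, so the spread would never become negative, even though the loss is unbounded. The recursion adds slightly less, and the loss falls by at least $u_{n+1}^2$ on average.

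The risk bounds come from two opposing effects. The weight $u_n$ grows geometrically while $q_n$ predicts clearly better than the centre. On the other hand, a large $u_n$ makes the loss fall quickly. The centre therefore cannot lag behind the estimator for long.

The update of $u_n$ resembles the change-point statistic of \citet{shiryaev}, and $\delta_n$ plays the role of the shared weight of \citet{herbster}. The new ingredient is that this weight is tied to the spread through \eqref{eq:output}.

\subsection{The price in finite dimension}

Suppose that a supermartingale procedure has centre $p_a$ and spread $v_a$ at time $a$. If the truth were $p_a$, its loss would be exactly $v_a$ and could not increase on average. Hence, as long as the new data look like a sample from $p_a$, the centre must stay within a divergence of order $v_a$ from $p_a$.

Over the next $T\le a$ observations, an efficient estimator on $\HD$ moves by a squared distance of order $DT/a^2$. Under the uniform prior, these observations are hard to tell from a sample of the current estimate as long as $DT^2/a^2$ is small. Taking $T$ of order $a/\sqrt D$, we find that the procedure must either keep a spread of order $\sqrt D/a$ or stay that far from the efficient estimator. Appendix \ref{app:price} makes this precise. The same scale $\sqrt D/n$ limits the squared radius of honest confidence balls \citep{li}.

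The posterior is far from this bound.

\begin{example}\label{ex:posterior}
Let the cells be $B_\eps$ for $\eps\in E_L^*$, so that $D=2^L-1$. Let $f\in\HD$, and consider the posterior of a fixed Pólya Tree prior that samples densities. With $y_\eps=P_f(B_{\eps0})/P_f(B_\eps)$,
\[
K(f,\theta)\ge\sum_{l<L}\sum_{\eps\in E_l^*}P_f(B_\eps)\,K\big((y_\eps,1-y_\eps),(Y_{\eps0},Y_{\eps1})\big).
\]
Over the data and the posterior draw together, $\sqrt n(Y_{\eps0}-y_\eps)$ is asymptotically normal with mean $0$ and variance $2y_\eps(1-y_\eps)/P_f(B_\eps)$. Thus $n$ times each of the $D$ terms converges in law to $\chi^2_1$, and Fatou's lemma gives $\liminf_nnk_n(f)\ge D$. The coefficient in the second part of Theorem \ref{thm:price} is smaller than $D$ for all $D\ge20$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

The supermartingale property does not depend on conjugacy, and it does not limit what can be achieved in nonparametric density estimation. It can be added to any estimator while keeping adaptation and leading constants. In a model with $D$ parameters it raises the optimal cumulative risk by a relative amount of order $D^{-1/2}$.

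The Pólya Trees in \eqref{eq:output} are not obtained from Bayes' rule. They depend on the order of the observations, and we make no claim about the coverage of their credible sets.

Two quantitative questions remain. The first is the exact coefficient of $\sqrt D$ in Theorem \ref{thm:price}. The second is whether the logarithm in \eqref{eq:pointwise} is needed. The estimator of \citet{braess} has maximal risk $(D/2+o(1))/n$ on $\HD$. Applying \eqref{eq:pointwise} to it, with $r_n=(D/2+3)/n+J/n^2$ and $J$ large, gives
\[
\limsup_{n\to\infty}\ n\sup_{f\in\HD}k_n(f)\le\frac D2+O\big(\sqrt{D\log(D+1)}\big).
\]
Thus our bounds on the price match in order for the cumulative risk, and up to a factor $\sqrt{\log(D+1)}$ for the risk at a single sample size.

\appendix

\section{Proof of Theorem \ref{thm:rep}}

We use two standard facts.

\begin{prop}[{\citealp[Theorem 3.6]{brown}}]\label{prop:expfam}
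In a minimal exponential family with an open natural parameter space, the mean of the sufficient statistic is a homeomorphism from that space onto the interior of the closed convex hull of the support of the statistic.
\end{prop}

\begin{prop}[see, e.g., \citealp{gray}]\label{prop:partition}
For any densities $f$ and $g$, as $L\to\infty$,
\[
\sum_{\eps\in E_L^*}P_f(B_\eps)\log\frac{P_f(B_\eps)}{P_g(B_\eps)}\ \uparrow\ K(f,g).
\]
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:rep}]
The Beta laws form a minimal exponential family with parameter space $(0,\infty)^2$ and statistic $(\log Y,\log(1-Y))$. The statistic is supported on the curve $e^{x_0}+e^{x_1}=1$, whose closed convex hull is $\{e^{x_0}+e^{x_1}\le1\}$. For each $\eps$, the two left sides of \eqref{eq:alpha} are $\e[\log Y_{\eps0}]$ and $\e[\log Y_{\eps1}]$, and the two right sides form an interior point of this hull. By Proposition \ref{prop:expfam}, there is a unique solution, and it is continuous in $(y_{\eps0},v)$.

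Next we show that $\mathcal P$ has a density. Define a density $\theta_L$ by
\[
\theta_L(x)=p(x)\,\frac{\mathcal P(B_\eps)}{P_p(B_\eps)}\qquad\text{for }x\in B_\eps,\ \eps\in E_L^*.
\]
Then
\[
\|\theta_{L+1}-\theta_L\|_1=\sum_{\eps\in E_L^*}\mathcal P(B_\eps)\cdot2|Y_{\eps0}-y_{\eps0}|.
\]
For $\eps\in E_L^*$, equation \eqref{eq:alpha} gives $\e\big[\sum_iy_{\eps i}\log(y_{\eps i}/Y_{\eps i})\big]=2^{-L-1}v$. By the inequalities of Pinsker and Jensen, $\e[2|Y_{\eps0}-y_{\eps0}|]\le\sqrt{2^{-L}v}$. Since $Y_{\eps0}$ is independent of $\mathcal P(B_\eps)$,
\[
\e\|\theta_{L+1}-\theta_L\|_1\le\sqrt{2^{-L}v}.
\]
These bounds are summable. Hence, almost surely, $\theta_L$ converges in $L_1$ to a density $\theta$, and $P_\theta(B_\eps)=\mathcal P(B_\eps)$ for all $\eps$.

Finally, summing \eqref{eq:alpha} along a branch gives $\e[\log\mathcal P(B_\eps)]=\log P_p(B_\eps)-(1-2^{-L})v$ for $\eps\in E_L^*$. Therefore
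\[
\e\left[\sum_{\eps\in E_L^*}P_f(B_\eps)\log\frac{P_f(B_\eps)}{P_\theta(B_\eps)}\right]=\sum_{\eps\in E_L^*}P_f(B_\eps)\log\frac{P_f(B_\eps)}{P_p(B_\eps)}+(1-2^{-L})v.
\]
Let $L\to\infty$ and apply Proposition \ref{prop:partition} and monotone convergence.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

Let $\Pi_n$ be given by \eqref{eq:recursion} and \eqref{eq:output}. We fix $f$ and drop it from $K_n$, $k_n$, $R_n$, $S_N$ and $Q_N$. Every $p_n$ is a positive density, and $0<u_n<1$ for $n\ge1$. By Theorem \ref{thm:rep},
\begin{equation}\label{eq:loss}
K_n=K(f,p_n)+\log(1+u_n)+\frac1{n+1}.
\end{equation}
Write $\bar u_n=\e_f[u_n]$. Lemma \ref{lem:drift} gives the supermartingale property. Lemmas \ref{lem:growth} and \ref{lem:window} compare $k_n$ with the risk of the estimator.

\begin{lemma}\label{lem:drift}
For every $n\ge0$, $\e_f[K_{n+1}+u_{n+1}^2\mid\X_n]\le K_n$. In particular, if $R_0<\infty$, then all $k_n$ are finite and
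\begin{equation}\label{eq:drop}
\bar u_n^2\le k_{n-1}-k_n\qquad\text{for }n\ge1.
\end{equation}
\end{lemma}

\begin{proof}
The density $p_{n+1}$ is a function of $\X_n$, and \eqref{eq:recursion} gives
\[
\log\frac{p_{n+1}(X_{n+1})}{p_n(X_{n+1})}=-\log(1-u_{n+1})-\log(1+w_n).
\]
This quantity is bounded below. We may therefore integrate over $X_{n+1}$ and obtain, with the value $+\infty$ allowed,
\[
K(f,p_n)=K(f,p_{n+1})+\e_f[-\log(1-u_{n+1})\mid\X_n]-\log(1+w_n).
\]
For $0\le u<1$ we have $-\log(1-u)=\log(1+u)-\log(1-u^2)\ge\log(1+u)+u^2$. Also, $\log(1+w_n)\le\log(1+u_n)+\delta_n$. Substituting into \eqref{eq:loss},
\[
K_n\ge K(f,p_{n+1})+\e_f[\log(1+u_{n+1})+u_{n+1}^2\mid\X_n]+\frac1{n+2},
\]
which is the first claim. The second follows from $k_0=R_0+1$ and Jensen's inequality.
\end{proof}

\begin{lemma}\label{lem:growth}
Let $\Lambda_n=u_n/w_{n-1}$ for $n\ge1$. Then
\begin{equation}\label{eq:unroll}
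u_N=\sum_{j=1}^N\delta_{j-1}\prod_{n=j}^N\Lambda_n.
\end{equation}
If $R_0$ and $R_{n-1}$ are finite, then $\log\Lambda_n$ is integrable and
\begin{equation}\label{eq:growth}
\e_f[\log\Lambda_n]\ge k_n-R_{n-1}-\bar u_{n-1}-\bar u_n-\frac1n.
\end{equation}
\end{lemma}

\begin{proof}
Equation \eqref{eq:unroll} follows from $u_n=(u_{n-1}+\delta_{n-1})\Lambda_n$ and $u_0=0$. By \eqref{eq:recursion},
\[
\log\Lambda_n=\log\frac{f(X_n)}{p_n(X_n)}-\log\frac{f(X_n)}{q_{n-1}(X_n)}-\log(1+w_{n-1}).
\]
Both $p_n$ and $q_{n-1}$ are functions of $\X_{n-1}$. The first two logarithms therefore have the finite means $\e_f[K(f,p_n)]$ and $R_{n-1}$. By \eqref{eq:loss}, $\e_f[K(f,p_n)]\ge k_n-\bar u_n-1/(n+1)$. Moreover, $\e_f[\log(1+w_{n-1})]\le\bar u_{n-1}+\delta_{n-1}$. Since $\delta_{n-1}+1/(n+1)=1/n$, this proves \eqref{eq:growth}.
\end{proof}

\begin{lemma}\label{lem:window}
Under Assumption \ref{ass:env}, for integers $1\le T\le N-1$,
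\begin{equation}\label{eq:window}
k_N\le r_{N-T+1}+\frac1{N-T+1}+\frac2T\log_+\frac{4N^2k_N}T+4\sqrt{\frac{k_{N-T-1}-k_N}T},
\end{equation}
where $\log_+=\max(\log,0)$.
\end{lemma}

\begin{proof}
Keep the last $T$ terms of \eqref{eq:unroll}. Since $\delta_j$ decreases, the inequality between arithmetic and geometric means gives
\[
\log u_N\ge\log(T\delta_{N-1})+\sum_{n=N-T+1}^N\frac{n-N+T}T\log\Lambda_n.
\]
The weights lie in $(0,1]$ and add up to $(T+1)/2$. Since $u\le2\log(1+u)$ on $[0,1]$, we have $\e_f[\log u_N]\le\log\bar u_N\le\log(2k_N)$. Also, $1/\delta_{N-1}\le2N^2$. Take expectations, and use \eqref{eq:growth} and the monotonicity of $k_n$ and $r_n$:
\[
\frac{T+1}2\left(k_N-r_{N-T+1}-\frac1{N-T+1}\right)\le\log_+\frac{4N^2k_N}T+\sum_{n=N-T+1}^N(\bar u_{n-1}+\bar u_n).
\]
By \eqref{eq:drop} and the Cauchy-Schwarz inequality, the last sum is at most $2\sqrt{T(k_{N-T-1}-k_N)}$.
\end{proof}

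\begin{proof}[Proof of Theorem \ref{thm:upper}]
The supermartingale property is contained in Lemma \ref{lem:drift}.

\emph{The cumulative bound.} We may assume $Q_N<\infty$. The first term of \eqref{eq:unroll} gives $\prod_{n\le N}\Lambda_n\le u_N/\delta_0\le2$. Summing \eqref{eq:growth},
\[
S_N\le Q_N+2\sum_{n=1}^N\bar u_n+\ell_N+\log2.
\]
By \eqref{eq:drop}, the Cauchy-Schwarz inequality and summation by parts,
\[
\left(\sum_{n=2}^N\bar u_n\right)^2\le\sum_{n=2}^N\frac1{n-1}\ \sum_{n=2}^N(n-1)(k_{n-1}-k_n)\le\ell_NS_N.
\]
As $\bar u_1\le1$, we obtain $S_N\le Q_N+2\sqrt{\ell_NS_N}+\ell_N+3$. Equivalently,
\[
\big(\sqrt{S_N}-\sqrt{\ell_N}\big)^2\le Q_N+2\ell_N+3.
\]
This is the first inequality in \eqref{eq:cumulative}. The second follows from $2\ell_N+3\le5\ell_N$.

\emph{The bound at a single sample size.} Put
\[
z_n=nr_n\ge3,\qquad\eta_n=\sqrt{\frac{\log z_n}{z_n}},\qquad b_n=r_n(1+400\eta_n).
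\]
We must show that $k_n\le b_n$. Note that $z_n^{-1/2}\le\eta_n\le e^{-1/2}$, so $b_n\le250r_n$.

We first check that $n^2b_n$ is nondecreasing. Let $J=(n+1)^2r_{n+1}$. The function $x\log(J/x)$ increases on $(0,J/e]$, and $n+1\le J/3$. Hence
\[
n\log z_n\le n\log(J/n)\le(n+1)\log z_{n+1}.
\]
It follows that $(n^2r_n\eta_n)^2=(n^2r_n)(n\log z_n)$ is nondecreasing, and so is $n^2b_n$.

For $n\le10$, use $p_n\ge q_{n-1}/(1+n(n+1))$, which follows from $w_{n-1}\ge\delta_{n-1}$. With \eqref{eq:loss} it gives
\[
k_n\le r_n+\log111+\log2+\tfrac12\le r_n+6\le b_n,
\]
because $r_n\eta_n=\sqrt{z_n\log z_n}/n\ge1/10$.

Suppose that $N\ge11$ is the first index with $k_N>b_N$. Write $r,z,\eta$ for $r_N,z_N,\eta_N$, and take $T=\lceil N\eta/4\rceil$. Then $T\le0.152N+1\le N/4$, so $m=N-T-1$ satisfies $m\ge N-2T\ge N/2$. Since $(1-x)^{-2}\le1+6x$ on $[0,1/2]$,
\[
b_N<k_N\le k_m\le b_m\le b_N(N/m)^2\le b_N(1+12T/N).
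\]
Therefore $k_N\le1000r$ and $k_m-k_N\le3000rT/N$. We can now bound the four terms of \eqref{eq:window}:
\begin{align*}
r_{N-T+1}&\le r\big(1+6(T-1)/N\big)\le r+1.5\,r\eta,\\
\frac1{N-T+1}&\le\frac2N=\frac{2r}z\le2\,r\eta,\\
\frac2T\log_+\frac{4N^2k_N}T&\le\frac8{N\eta}\log\big(16000z^{3/2}\big)\le\frac{96\log z}{N\eta}=96\,r\eta,\\
4\sqrt{\frac{k_m-k_N}T}&\le4\sqrt{3000}\,\frac r{\sqrt z}\le220\,r\eta.
\end{align*}
Thus $k_N\le r(1+320\eta)<b_N$, a contradiction.
\end{proof}

\section{Proof of Corollaries \ref{cor:adapt} and \ref{cor:const}}

For Corollary \ref{cor:adapt} we need an adaptive estimator to feed into Theorem \ref{thm:upper}. We build one by the standard method of mixing over nets \citep{barron,yang}.

\begin{proof}[Proof of Corollary \ref{cor:adapt}]
Let $\mu$ be a prior on a countable set of positive densities, and let $q_n$ be a positive and finite version of its predictive density. By the chain rule, for every atom $g$ of $\mu$,
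\begin{equation}\label{eq:resolv}
Q_N(f)=K\left(f^{\otimes N},\int\theta^{\otimes N}\mu(d\theta)\right)\le NK(f,g)+\log\frac1{\mu(g)}.
\end{equation}

We now choose $\mu$. Let $W_{m,l}$ be the space of functions that are polynomials of degree less than $m$ on each dyadic cube of side $2^{-l}$, with the supremum norm. These spaces increase with $l$ and have dimension at most $m^d2^{ld}$. Fix integers $m,J,L\ge1$ and $j\ge0$. For each $0\le l\le L$, the ball of radius $J2^{-j+m(L-l)}$ about $0$ in $W_{m,l}$ has a $2^{-j-(L-l)}$-net with at most
\[
\big(3J2^{(m+1)(L-l)}\big)^{m^d2^{ld}}
\]
elements. Let $\Gamma(m,J,L,j)$ be the set of sums of one element from each of these nets. Then $\log|\Gamma(m,J,L,j)|\le C2^{Ld}$, where $C$ depends only on $m$, $J$ and $d$.

With probability $1/2$, the prior $\mu$ picks $(m,J,L,j)$ with weight proportional to $(mJL(j+1))^{-2}$, picks $\phi$ uniformly from $\Gamma(m,J,L,j)$, and returns $e^\phi/\int e^\phi$. The remaining mass is spread over the positive dyadic histograms with rational heights, and each of them receives positive mass.

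Let $f\in\mathcal C(s,M)$ and $m=\lceil s\rceil$. By Taylor's theorem there are $\phi_l\in W_{m,l}$ and an integer $J=J(s,M,d)$ such that, with $\phi_{-1}=0$,
\[
\|\log f-\phi_l\|_\infty\le J2^{-ls},\qquad\|\phi_l-\phi_{l-1}\|_\infty\le J2^{-ls}\qquad\text{for all }l\ge0.
\]
Given $L$, take $j=\lfloor Ls\rfloor$. For $l\le L$ we have $2^{-ls}\le2^{-j+m(L-l)}$, so $\phi_l-\phi_{l-1}$ lies in the $l$th ball. Hence some $\phi\in\Gamma(m,J,L,j)$ satisfies $\|\xi\|_\infty\le(J+2)2^{-j}$, where $\xi=\phi-\log f$. For $g=e^\phi/\int e^\phi$, Hoeffding's lemma gives
\[
K(f,g)=\log\int fe^\xi-\int f\xi\le\tfrac12\|\xi\|_\infty^2.
\]
By \eqref{eq:resolv}, $Q_N(f)=O(N2^{-2Ls}+2^{Ld})$ uniformly on $\mathcal C(s,M)$. Choosing $2^L$ of order $N^{1/(2s+d)}$ yields $Q_N(f)=O(N^{d/(2s+d)})$. Since $k_n(f)$ is nonincreasing, $k_N(f)\le S_N(f)/N$, and \eqref{eq:cumulative} gives the rate.

Now let $\int f\log f<\infty$, and let $f_l$ be the histogram of $f$ on the dyadic cubes of side $2^{-l}$. Then $K(f,f_l)=K(f,1)-K(f_l,1)\to0$. Moreover, $K(f,g)=K(f,f_l)+K(f_l,g)$ for every histogram $g$ on the same cubes. Hence the infimum of $K(f,g)$ over the atoms of $\mu$ is $0$, and \eqref{eq:resolv} gives $Q_N(f)=o(N)$. By \eqref{eq:cumulative}, $k_N(f)\to0$. The nonnegative supermartingale $K_n(f)$ converges almost surely, and its limit is $0$ by Fatou's lemma.
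\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:const}]
Let $C'>C$. For $J\ge3$ large enough, $r_n=C'n^{-\gamma}+J/n$ satisfies Assumption \ref{ass:env} for all $f\in\mathcal F$. Since $nr_n\to\infty$, inequality \eqref{eq:pointwise} gives $\sup_{\mathcal F}k_n(f)\le(C'+o(1))n^{-\gamma}$. Optional stopping for nonnegative supermartingales gives $\e_f[K_\tau(f)]\le k_n(f)$ whenever $\tau\ge n$. Let $C'\downarrow C$.
\end{proof}

\section{Proof of Theorem \ref{thm:price}}\label{app:price}

The lower bound uses two lemmas. Lemma \ref{lem:reduce} assigns a centre and a spread to an arbitrary procedure. Lemma \ref{lem:lag} shows that a procedure cannot have both a small spread and an efficient centre at two suitably spaced times.

Let $I_n\in\{0,\dots,D\}$ be the label of the cell that contains $X_n$, and let $\I_n=(I_1,\dots,I_n)$. In this appendix, $p_n$ and $v_n$ refer to Lemma \ref{lem:reduce} and not to the recursion \eqref{eq:recursion}.

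\begin{lemma}\label{lem:reduce}
Consider a supermartingale procedure on $\HD$. Either $k_n\equiv\infty$ on $\HD$ for some $n\ge1$, or for each $n\ge1$ there are functions $p_n\in\HD$ and $v_n\in[0,\infty)$ of $\I_n$ with the following properties.
\begin{enumerate}
\item For all $f\in\HD$, $\e_f[K_n(f)\mid\I_n]=K(f,p_n)+v_n$.
\item Fix $1\le a\le b$ and a value of $\I_a$. If $I_{a+1},\dots,I_b$ are drawn independently from $p_a$, then the expectation of $K(p_a,p_b)$ is at most $v_a$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a density $\theta$, let
\[
g_i(\theta)=\log\lambda(A_i)+\frac1{\lambda(A_i)}\int_{A_i}\log\theta\,d\lambda.
\]
By Jensen's inequality $e^{g_i(\theta)}\le P_\theta(A_i)$, so $g_i(\theta)\in[-\infty,0]$. If $f\in\HD$ has cell masses $f_i$, then $K(f,\theta)=\sum_if_i(\log f_i-g_i(\theta))$.

Given $\I_n$, the observations are independent and uniform on their cells, for every $f\in\HD$. Hence
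\[
G_{n,i}=\exp\e_f\left[\int g_i\,d\Pi_n\ \Big|\ \I_n\right]
\]
does not depend on $f$, and $\e_f[K_n(f)\mid\I_n]=\sum_if_i\log(f_i/G_{n,i})$. Jensen's inequality also gives $\sum_iG_{n,i}\le1$.

Every value of $\I_n$ has positive probability under every $f\in\HD$. Thus, if some $G_{n,i}$ takes the value $0$, then $k_n\equiv\infty$. Otherwise, write $G_{n,i}=e^{-v_n}p_{n,i}$ with $p_n$ a probability vector. This proves the first property.

Conditioning the supermartingale property on $\I_n$ gives
\[
\e_f[K(f,p_{n+1})+v_{n+1}\mid\I_n]\le K(f,p_n)+v_n
\]
for every $f\in\HD$ and every value of $\I_n$, with no exceptional set. Fix the value of $\I_a$, take $f$ to be the corresponding $p_a$, and iterate from $a$ to $b$. This proves the second property.
\end{proof}

Assume from now on that the second alternative of Lemma \ref{lem:reduce} holds. Let $\pr$ be the joint law under which $f$ is uniform on $\HD$ and the labels are i.i.d.\ from $f$. Under $\pr$, the law of $I_{n+1}$ given $\I_n$ is Laplace's rule,
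\[
q_{n,i}=\frac{1+\#\{j\le n:I_j=i\}}{n+D+1}.
\]
Let $\pi=\pr(f\in F)>0$, and let $\pr_F=\pr(\,\cdot\mid f\in F)$, with expectation $\e_F$. Define
\[
V_n=h^2(q_n,p_n)+v_n.
\]

\begin{lemma}\label{lem:lag}
Let $T=\lfloor a/(2\sqrt D)\rfloor$, $b=a+T$ and $t=10^{-4}\sqrt D/a$. For all sufficiently large $a$,
\[
\e_F[V_a]+\e_F[V_b]\ge0.3\,t.
\]
\end{lemma}

\begin{proof}
\emph{The centre moves little.} Fix $\I_a$, and let $\nu$ be the conditional law of $(I_{a+1},\dots,I_b)$ under $\pr$. With $a'=a+D+1$, the Beta-binomial moments give
\[
\e[q_{a+m,i}\mid\I_a]=q_{a,i},\qquad\operatorname{Var}(q_{a+m,i}\mid\I_a)=\frac{m\,q_{a,i}(1-q_{a,i})}{(a'+m)(a'+1)}.
\]
Bounding $K$ by the chi-square divergence, we get $\e[K(q_{a+m},q_a)\mid\I_a]\le Dm/a^2$. By the chain rule,
\[
K(\nu,q_a^{\otimes T})=\sum_{m=0}^{T-1}\e[K(q_{a+m},q_a)\mid\I_a]\le\frac{DT^2}{2a^2}\le\frac18.
\]
Let $d_{TV}$ denote the largest difference between the probabilities of an event. Pinsker's inequality gives $d_{TV}(\nu,q_a^{\otimes T})\le1/4$.

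Suppose that $V_a\le t$. Then
\[
d_{TV}(q_a^{\otimes T},p_a^{\otimes T})\le\sqrt T\,h(q_a,p_a)\le\sqrt{Tt}\le0.01.
\]
By Lemma \ref{lem:reduce} and Markov's inequality, the event $h^2(p_a,p_b)>9t$ has probability at most $1/9$ under $p_a^{\otimes T}$. Therefore the event $C_a=\{V_a\le t,\ h^2(p_a,p_b)>9t\}$ satisfies
\[
\pr(C_a\mid\I_a)\le\tfrac14+0.01+\tfrac19<0.38.
\]

We transfer this bound to $\pr_F$. Since $f$ is the almost sure limit of $q_n$, Lévy's theorem shows that $Z_a=\pr(f\in F\mid\I_a)$ converges to $\mathbf 1\{f\in F\}$ in $L_1(\pr)$. Hence
\begin{equation}\label{eq:slow}
\pr_F(C_a)=\pi^{-1}\e[Z_a\mathbf 1_{C_a}]+o(1)\le0.38+o(1).
\end{equation}

\emph{Laplace's rule moves more.} Fix $f\in\HD$. By the central limit theorem, $\sqrt a(q_b-q_a)$ converges in law to a centred normal vector with covariance $\rho\,(\operatorname{diag}(f)-ff^\top)$, where
\[
\rho=\lim_{a\to\infty}\left(1-\frac ab\right)=\frac1{2\sqrt D+1}\ge\frac1{3\sqrt D}.
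\]
By the delta method, $4a\,h^2(q_a,q_b)$ converges in law to $\rho\chi_D^2$. The limit does not depend on $f$, so the convergence also holds under $\pr_F$. Chernoff's bound gives $\pr(\chi_D^2\le xD)\le(ex)^{D/2}$ for $0<x<1$. Therefore
\begin{equation}\label{eq:fast}
\lim_{a\to\infty}\pr_F\big(h^2(q_a,q_b)\le25t\big)\le\pr(\chi_D^2\le0.03D)\le\sqrt{0.03e}<0.29.
\end{equation}

\emph{Combining the two.} If $V_a\le t$, $V_b\le t$ and $C_a$ fails, then
\[
h(q_a,q_b)\le h(q_a,p_a)+h(p_a,p_b)+h(p_b,q_b)\le5\sqrt t.
\]
By \eqref{eq:slow} and \eqref{eq:fast}, $\pr_F(V_a\le t,\ V_b\le t)\le0.7$ for large $a$. Hence $V_a+V_b>t$ with probability at least $0.3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:price}]
For the first part, there is nothing to prove if some $k_n$ is identically infinite. Otherwise Lemma \ref{lem:lag} applies. The map $a\mapsto b$ is injective and $b\le3a/2$. Summing over $a\le2N/3$,
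\begin{equation}\label{eq:sumV}
2\sum_{n=1}^N\e_F[V_n]\ge3\cdot10^{-5}\sqrt D\log N-O(1).
\end{equation}

Let $q_n^F=\e_F[f\mid\I_n]$, which is the law of $I_{n+1}$ given $\I_n$ under $\pr_F$. Put $e_n=\e_F[K(q_n^F,q_n)]$. The density of $\pr_F$ with respect to $\pr$ is at most $1/\pi$, so the chain rule gives
\[
\sum_{n\ge0}e_n\le\log(1/\pi).
\]
For every positive probability vector $p$ that is a function of $\I_n$,
\[
\e_F[K(f,p)]=\e_F[K(f,q_n^F)]+\e_F[K(q_n^F,p)].
\]
Apply this identity to $p_n$ and to $q_n$, and use Lemma \ref{lem:reduce}:
\[
\e_F[k_n(f)]=\e_F[K(f,q_n)]-e_n+\e_F[K(q_n^F,p_n)+v_n].
\]
The triangle inequality for $h$ gives $h^2(q_n,p_n)\le2K(q_n^F,q_n)+2K(q_n^F,p_n)$. Hence
\begin{equation}\label{eq:excess}
\e_F[k_n(f)]\ge\e_F[K(f,q_n)]+\tfrac12\e_F[V_n]-2e_n.
\end{equation}
For each $f$, the variable $2nK(f,q_n)$ converges in law to $\chi_D^2$. By Fatou's lemma, $\liminf_nn\,\e_F[K(f,q_n)]\ge D/2$. Summing \eqref{eq:excess} and using \eqref{eq:sumV},
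\[
\liminf_{N\to\infty}\frac{\e_F[S_N(f)]}{\log N}\ge\frac D2+c\sqrt D,\qquad c=7.5\cdot10^{-6}.
\]
The supremum over $F$ is at least this average, which proves the first claim.

For the claim about almost every $f$, take a rational $\gamma<D/2+c\sqrt D$ and an integer $N_0$. By Lemma \ref{lem:reduce} each $S_N$ is continuous on $\HD$, so
\[
\{f\in\HD:S_N(f)\le\gamma\log N\text{ for all }N\ge N_0\}
\]
is a Borel set. By the first claim it is null. When the risks are finite, every $f$ with $\limsup_nnk_n(f)<D/2+c\sqrt D$ belongs to one of these countably many sets.

For the second part, take the histogram estimator that gives the cell $A_i$ the mass
\[
\frac{1/2+\#\{j\le n:I_j=i\}}{n+(D+1)/2}.
\]
It satisfies $\sup_{f\in\HD}Q_N(f)\le(D/2)\log N+O(1)$ \citep{kt}. By the first inequality in \eqref{eq:cumulative}, the procedure in Theorem \ref{thm:upper} then has
\[
\limsup_{N\to\infty}\ \sup_{f\in\HD}\frac{S_N(f)}{\log N}\le\left(\sqrt{D/2+2}+1\right)^2=\frac D2+\sqrt{2D+8}+3.\qedhere
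\]
\end{proof}

\end{document}
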